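# NON-IMPROVABLE PROJECTIONS IN CONVEX LEAST SQUARES MONTE CARLO: L¹ ERROR BOUNDS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

The basis-free least squares Monte Carlo method of Hinz stops at a convex function which no single affine cut improves. In dimension $d\ge2$, this function was known to be the best convex fit only under geometric conditions on the sample. We show that it need not be the best fit, but that it is accurate without these conditions. Assume $n$ independent samples, a sampling density bounded above and below on a bounded convex domain, and uniformly subexponential responses with convex conditional mean. Then all non-improvable projections simultaneously approach this mean and the best convex fit in expected empirical $L^1$ distance. The rate is $n^{-2/(d+4)}$ for $d=2,3$, $n^{-1/4}\sqrt{\log n}$ for $d=4$, and $n^{-1/d}$ for $d\ge5$. For $d\ne4$, even the best convex fit has no better worst-case rate.

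## 1. Introduction

Sequential decision problems, such as the operation of a storage facility or the exercise of an option, are usually solved backward in time. Each step requires a conditional expectation, which the least squares Monte Carlo method [13], [18] replaces by a regression on simulated transitions. The quality of the result depends on the choice of basis functions.

For convex value functions, Hinz [10] proposed to let the basis adapt itself (see [5] and [11] for related methods). A convex candidate $\phi$ is cut by an affine function $l$, and the data are projected onto the cone spanned by $\phi$, $\phi\vee l$ and the constants. If no $l$ lowers the error, then $\phi$ is a *non-improvable projection*.

The main theorem of [10], Proposition 6.4, identifies such a function with the least squares fit over all convex functions under two conditions. The affine pieces of $\phi$ must divide the sample into disjoint cells. Further, on each cell, every convex function must be a non-negative combination of affine functions and their positive parts. The second condition is automatic on the line. In higher dimensions it depends on the output of the algorithm, and [10] supports the method there by numerical experiments.

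Much more is known about exact minimizers. Seijo and Sen [16] proved consistency, and Han and Wellner [9] obtained rates for uniformly bounded fits. For unconstrained fits on a grid in a polytope, Kur, Gao, Guntuboyina and Sen [12] found the $L^2$ error rates $n^{-2/(d+4)}$ for $d\le4$ and $n^{-1/d}$ for $d\ge5$, up to logarithms. Wang [20] determined the exact orders under random design for fits with bounded slopes, and for bounded fits on polytopes. In dimension four the order is $(n^{-1}\log n)^{1/4}$. These upper bounds compare the minimizer with the true regression function. A non-improvable projection does not allow this comparison, because the true function is in general not among its competitors.

In this work, we remove both geometric conditions of [10]. Exact equality with the best convex fit then fails in every dimension $d\ge2$ (Proposition 3.3). In its place we prove that, under standard sampling assumptions, *every* non-improvable projection attains in $L^1$ the worst-case rate of the best convex fit, up to a factor $\sqrt{\log n}$ when $d=4$ (Theorems 3.1 and 3.2). Our norm is weaker than that of [12] and [20]. On the other hand, the bound needs no global minimization and no constraint on the values or slopes of the fit, and its constant does not depend on the shape of the domain. To our knowledge, it is the first error bound for non-improvable projections in dimension $d\ge2$.

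Section 2 recalls the control problem. Section 3 states the results, and Section 4 applies them to backward induction. The two theorems are proved in Section 6.

## 2. The control problem

Throughout, $d\ge2$, the set $\Omega\subset\mathbb R^d$ is bounded, open and convex, and $|K|$ is the volume of a set $K$. An uncontrolled Markov process on $\Omega$ has kernel $\mathcal K$ and transition operator
$$Tf(z)=\int f(z')\,\mathcal K(z,dz').$$
As in [10], there are finitely many positions $p\in\mathcal P$ and actions $a\in\mathcal A$. At time $t\le\bar t$, the action $a$ earns $R_t(p,z,a)$ and leads to the position $\alpha(p,a)$. The optimal values satisfy $V^*_{\bar t+1}=0$ and
$$V_t^*(p,z)=\max_{a\in\mathcal A}\big(R_t(p,z,a)+TV_{t+1}^*(\alpha(p,a),\cdot)(z)\big).\tag{2.1}$$
The numerical task is thus to approximate $Tf$ for a given $f$.

## 3. Non-improvable projections and their accuracy

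Let $Z$ have law $\mu$, let $Z'$ have conditional law $\mathcal K(Z,\cdot)$, and put $Y=f(Z')$. We observe independent copies $(Z_i,Y_i)_{i=1}^n$ of $(Z,Y)$ and write $\mu_n$ for the empirical law of the $Z_i$. Only the joint law of $(Z,Y)$ will matter. We assume that, for constants $\kappa\ge1$ and $B>0$,
$$\kappa^{-1}|K|/|\Omega|\le\mu(K)\le\kappa|K|/|\Omega|\quad\text{for all Borel sets }K\subset\Omega,\tag{3.1}$$
$$\mathbb E(e^{|Y|/B}\mid Z=z)\le e\quad\text{for all }z\in\Omega.\tag{3.2}$$
Condition (3.2) holds if $|f|\le B$, and it implies $|Tf|\le B$. Let $g$ be the greatest convex minorant of $Tf$, so that $|g|\le B$, and put
$$\Delta=\int(Tf-g)\,d\mu .$$
If $Tf$ is convex, as assumed in [10], then $g=Tf$ and $\Delta=0$.

### 3.1. The error bound

For a convex $\phi:\Omega\to\mathbb R$ and an affine $l$, set
$$F(\phi)=\sum_{i=1}^n(Y_i-\phi(Z_i))^2,\qquad\Psi_l(\phi)=\{c+a\phi+b(\phi\vee l):c\in\mathbb R,\ a,b\ge0\}.$$
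The function $\phi$ is non-improvable if it minimizes $F$ on $\Psi_l(\phi)$ for every $l$. We allow a tolerance and consider the larger random set
$$\mathcal N=\{\phi\text{ convex}:\ F(\phi)\le F(\psi)+B^2\text{ for all affine }l\text{ and all }\psi\in\Psi_l(\phi)\}.$$
It contains the best convex fit $\hat\phi$, which minimizes $F$ over all convex functions and is unique on the sample.

Write $[\phi]_B=(\phi\wedge B)\vee(-B)$ and $\bar d=\max(d,4)$. For $x>0$ define
$$r(x)=\begin{cases}x^{-2/(d+\bar d)},&d\ne4,\\ x^{-1/4}(2+\log^+x)^{1/2},&d=4.\end{cases}$$

**THEOREM 3.1.** *Under (3.1) and (3.2), there is a constant $C$, depending only on $d$ and $\kappa$, such that for all $n\ge1$*
$$\mathbb E\sup_{\phi\in\mathcal N}\Big(\|\phi-Tf\|_{L^1(\mu_n)}+\|[\phi]_B-Tf\|_{L^1(\mu)}\Big)\le C\big(B\,r(n)+\Delta\big).\tag{3.3}$$
*In particular,*
$$\mathbb E\sup_{\phi\in\mathcal N}\|\phi-\hat\phi\|_{L^1(\mu_n)}\le2C\big(B\,r(n)+\Delta\big).\tag{3.4}$$

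**Remark.** Start the procedure of [10] at $\phi=0$, and make an update whenever some $l$ lowers $F$ by more than $B^2$. Whichever cuts are chosen, $\mathcal N$ is reached after at most $F(0)/B^2$ updates, a number whose mean is at most $en$. The stopping test concerns all affine $l$, and we make no claim about its computational cost.

### 3.2. Limits of the bound

For $d\ne4$, exact minimization does not improve the rate in (3.3).

**THEOREM 3.2.** *Let $\mu$ be uniform on $\Omega=(0,1)^d$, and let $Y=g(Z)+\xi$ with $\xi$ standard normal and independent of $Z$. There are $B,c>0$, depending only on $d$, such that for every sufficiently large $n$ some convex $g$ satisfies (3.2) and*
$$\mathbb E\|\hat\phi-g\|_{L^1(\mu_n)}\ge c\,n^{-2/(d+\bar d)}.$$

Next we show that (3.4) cannot be replaced by the identity $\phi=\hat\phi$. The reason is the known fact that positive parts of affine functions do not determine the convex order in the plane (compare [7]).

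**Example.** Given a triangle, let $\sigma$ be the signed measure with weight $-1$ at each vertex, $2$ at each edge midpoint and $-3$ at the centroid. It annihilates affine functions. Popoviciu's inequality [14] states that every convex function $k$ of one variable satisfies
$$2\sum_{i<j}k\Big(\frac{x_i+x_j}2\Big)\le\sum_{i=1}^3k(x_i)+3k\Big(\frac{x_1+x_2+x_3}3\Big).$$
Hence $\int l^+d\sigma\le0$ for every affine $l$. Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates, extended affinely to $\mathbb R^d$. The convex function $k_0=-\min_i\lambda_i$ has $\int k_0\,d\sigma=1$. Thus, if the seven weights are taken as responses, $\phi=0$ is non-improvable, although $F(\varepsilon k_0)<F(0)$ for small $\varepsilon>0$.

This behavior persists under random sampling.

**PROPOSITION 3.3.** *Let $\mu$ be uniform on the unit ball of $\mathbb R^d$, $d\ge2$.*

*(i) There are a bounded response $Y$ with non-convex $Tf$ and a constant $c>0$ such that, almost surely for all large $n$, some non-improvable $\phi$ has $\|\phi-\hat\phi\|_{L^1(\mu_n)}\ge c$. So $\Delta$ cannot be omitted from (3.4).*

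*(ii) If $Y$ is standard normal and independent of $Z$, then for each large $n$, with positive probability, some non-improvable $\phi$ differs from $\hat\phi$ on the sample.*

*Proof.* Place the triangle in the ball of radius $1/4$ and put
$$g_0=\sigma*\zeta+\varepsilon\big(\mathbb E|Z|^2-|z|^2\big),$$
where $\zeta$ is a smooth probability density supported near the origin. If $\varepsilon>0$ and this support are small, then $\int g_0k_0\,d\mu>0$, and $g_0$ is orthogonal to the affine functions.

For a unit vector $\vartheta$ and $a\ge0$, let $k_{\vartheta,a}(z)=(\vartheta\cdot z-a)^+$. If $a<1$, the spherical means of this function are non-decreasing and non-constant in the radius on $(0,1)$. It is therefore positively correlated with $|Z|^2$, and $\int g_0k_{\vartheta,a}\,d\mu<0$. Moreover, $g_0\le-3\beta<0$ on some shell $a_0\le|z|<1$.

Let $Y=g_0(Z)+\xi$ with independent noise, uniform on $[-\beta,\beta]$. The affine least squares fit $\phi$ tends to zero uniformly, almost surely. Eventually
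$$\sum_i(Y_i-\phi(Z_i))\,k_{\vartheta,a}(Z_i)\le0\quad\text{for all }\vartheta\text{ and all }a\ge0.$$
For $a\le a_0$ this follows from compactness and the uniform law of large numbers. For $a>a_0$ every contributing residual is negative. Each element of $\Psi_l(\phi)$ is an affine function plus a non-negative multiple of some $k_{\vartheta,a}$, so $\phi$ is non-improvable.

On the other hand, optimality gives $\sum_i(Y_i-\hat\phi(Z_i))k_0(Z_i)\le0$. Hence
$$\liminf_n\|\hat\phi\|_{L^1(\mu_n)}\ge\frac{\int g_0k_0\,d\mu}{\sup_\Omega|k_0|}>0,$$
which proves (i). For fixed $n$, the law of this sample is absolutely continuous with respect to the law in (ii). This proves (ii). □

## 4. Approximate backward induction

Suppose that $|R_t|\le1$. Put $B_t=\bar t-t$ and $\breve V_{\bar t}=V^*_{\bar t}$. For each $t<\bar t$, draw a fresh sample of size $n$. For each $p$, select measurably any $\phi_t(p)$ from the set $\mathcal N$ belonging to $f=\breve V_{t+1}(p,\cdot)$ and $B=B_t$. Then define
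$$\breve V_t(p,z)=\max_{a\in\mathcal A}\big(R_t(p,z,a)+[\phi_t(\alpha(p,a))]_{B_t}(z)\big).\tag{4.1}$$
This is the scheme of [10], with truncation and independent samples.

**COROLLARY 4.1.** *Assume (3.1), $|R_t|\le1$, and $\mathcal K(z,\cdot)\le\kappa\mu$ for all $z$. If all continuation values $TV_{t+1}^*(p,\cdot)$ are convex, then*
$$\mathbb E\|\breve V_t(p,\cdot)-V_t^*(p,\cdot)\|_{L^1(\mu)}\le C\,r(n)$$
*for all $t$ and $p$, where $C$ depends only on $d,\kappa,\bar t$ and the number of positions.*

*Proof.* By induction $|\breve V_{t+1}|\le B_t$, so (3.2) holds conditionally on the samples of later times. Put $\beta=\kappa\|\breve V_{t+1}(p,\cdot)-V_{t+1}^*(p,\cdot)\|_{L^1(\mu)}$. Then $T\breve V_{t+1}(p,\cdot)$ is uniformly within $\beta$ of the convex function $TV^*_{t+1}(p,\cdot)$, so that $\Delta\le2\beta$. Let $\varepsilon_t$ be the sum over $p$ of the expected errors at time $t$. By (2.1), (4.1) and Theorem 3.1, $\varepsilon_t\le C(r(n)+\varepsilon_{t+1})$. Finally, $\varepsilon_{\bar t}=0$. □

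## 5. Conclusion

In dimension two and higher, single affine cuts can stop short of the best convex fit. If $Tf$ is convex and (3.1) and (3.2) hold, this costs at most a constant factor in the worst-case $L^1$ error for $d\ne4$, and at most a factor of order $\sqrt{\log n}$ for $d=4$. We have not determined the exact logarithm in dimension four, nor the worst $L^2$ error over $\mathcal N$.

## 6. Appendix: Proofs of the error bounds

The proof of Theorem 3.1 uses only cuts by supporting planes of $g$. Such a cut lowers the error unless the noise hides the gain. Testing a fit against explicit perturbations is familiar from univariate convex regression [6]. The difficulty here is that the set $\{l>\phi\}$ is random and may be long and thin, with $\phi$ very steep at its boundary. We show that the extra sample points in a long set compensate for the steepness.

Constants $c,C$ depend only on $d$ and $\kappa$, unless a subscript indicates otherwise. In Sections 6.1 and 6.2 we scale to $B=1$. We write $\mu k=\int k\,d\mu$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Balls are denoted by $\mathbb B(z,a)$, and ellipsoids and intervals are dilated about their centers. All suprema run over Borel-parametrized families, so they are measurable on the completed probability space.

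### 6.1. The noise on a box

The variables $\xi_i=Y_i-Tf(Z_i)$ satisfy
$$\mathbb E(\xi_i\mid Z_i)=0,\qquad\mathbb E(e^{|\xi_i|}\mid Z_i)\le e^2.\tag{6.1}$$
Put
$$W(v)=\sum_i\xi_iv(Z_i),\qquad W(\mathcal V)=\sup_{v\in\mathcal V}|W(v)|,\qquad\delta_n=\sup_{K\text{ convex}}|\mu_n(K)-\mu(K)|.$$
For a set $Q$ let $m_Q=n|Q|/|\Omega|$. A parallelepiped $Q$ is identified affinely with $[0,1]^d$, and carries two classes of functions.

- $\mathcal U(Q)$ consists of all $v$ with $0\le v\le1_Q$ whose superlevel sets are convex.
- For $\Lambda\ge1$, $\mathcal V(Q,\Lambda)$ consists of all $\psi^+1_Q$, where $\psi\le1$ is continuous and concave on $Q$ and is $\Lambda$-Lipschitz in each of the coordinates $2,\dots,d$. The slope in the first coordinate is unrestricted.

We use Adamczak's inequality [1, Theorem 4]. Let $S$ be the supremum of the absolute values of countably many sums of independent centered terms. If the sums have variance at most $s^2$, and the largest absolute term has subexponential norm at most $b$, then
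$$\mathbb P(S\ge2\mathbb ES+x)\le e^{-x^2/(3s^2)}+3e^{-x/(Cb)}.$$
Our suprema reduce to countable ones, by uniform separability for subclasses of $\mathcal V(Q,\Lambda)$ and by passing to rational polytopes for $\mathcal U(Q)$. For $m_Q\ge1$, (6.1) gives $s^2\le Cm_Q$ and $b\le C\log(em_Q)$. So each such class $\mathcal V$ satisfies
$$\|(W(\mathcal V)-2\mathbb EW(\mathcal V))^+\|_p\le C_p\sqrt{m_Q}\qquad(m_Q\ge1,\ 1\le p<\infty).\tag{6.2}$$

Set $\tau=2/(\bar d+1)$. Let $\omega(x)=x^{-2/\bar d}$ for $d\ne4$, and $\omega(x)=x^{-1/2}(2+\log^+x)$ for $d=4$. This function decreases, and $\omega(sx)\le s^{-2/\bar d}\omega(x)$ for $s\le1$.

Part (a) of the following lemma is classical (compare [17]). The point of part (b) is the unrestricted direction.

**LEMMA 6.1.** *With $m=m_Q$,*

*(a) $\mathbb EW(\mathcal U(Q))\le Cm^{1-\tau}$ and $\mathbb E\delta_n\le Cn^{-\tau}$;*

*(b) $\mathbb EW(\mathcal V(Q,\Lambda))\le Cm\,\omega(m/\Lambda)$.*

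*The bounds on $W$ hold for any noise satisfying (6.1).*

*Proof.* Since $\mathbb E\sum_i|\xi_i|1_Q(Z_i)\le Cm$, we may assume $m\ge1$ in (a) and $m\ge\Lambda$ in (b).

*Step 1 (Chaining).* Let $\mathcal V$ be a class of functions $[0,1]^d\to[0,1]$, and let $\beta_\varepsilon$ stand for either $1$ or $\Lambda\varepsilon$. Suppose that for each dyadic $\varepsilon\le1$ there are at most $\exp(C\varepsilon^{-\gamma})$ pairs $(\tilde v,b)$ with
$$\tilde v\in\mathcal V,\qquad 0\le b\le C\beta_\varepsilon,\qquad\int b\le C\varepsilon,$$
such that each $v\in\mathcal V$ satisfies $|v-\tilde v|\le b$ for one of them.

Telescope the approximations of $v$ down to a scale $\varepsilon_0$. The increment at scale $\varepsilon$ is bounded by $C\beta_\varepsilon$, and its square has integral at most $C\varepsilon\beta_\varepsilon$. The remainder contributes at most $\sum_i|\xi_i|b(Z_i)$, whose mean is at most $Cm\varepsilon_0$ for each fixed $b$. Bernstein's inequality and a union bound at each scale give
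$$\mathbb EW(\mathcal V)\le Cm\varepsilon_0+C\sum_{\varepsilon_0\le\varepsilon\le1}\Big(\sqrt{m\beta_\varepsilon\varepsilon^{1-\gamma}}+\beta_\varepsilon\varepsilon^{-\gamma}\Big).\tag{6.3}$$

By Bronshtein's theorem [4], any family of convex subsets of $[0,1]^k$, $k\ge2$, contains a Hausdorff $\varepsilon$-net of size at most $\exp(C\varepsilon^{-(k-1)/2})$. If a convex set is within distance $\varepsilon$ of a net element, their symmetric difference lies in the $2\varepsilon$-neighborhood of the boundary of that element. This neighborhood has volume at most $C\varepsilon$.

For (a), integration over levels reduces $\mathcal U(Q)$ to indicators of convex sets. Apply (6.3) with $\beta_\varepsilon=1$, $\gamma=(\bar d-1)/2$ and $\varepsilon_0\asymp m^{-\tau}$. The same argument for centered sums, on a box containing $\Omega$ and of comparable volume, bounds $\mathbb E\delta_n$.

*Step 2 (All slopes bounded).* Consider the subclass of $\mathcal V(Q,\Lambda)$ in which $\psi$ is $\Lambda$-Lipschitz in the first coordinate as well. Take a Hausdorff net for the convex sets
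$$\{(x,y):x\in[0,1]^d,\ 0\le y\le\psi(x)\}\subset[0,1]^{d+1}.$$
If two of them are within distance $\varepsilon$, then $|\psi^+-\tilde\psi^+|\le C\Lambda\varepsilon$. At each $x$, this difference is also bounded by the length of the vertical section of the boundary neighborhood from Step 1. Let $b$ be the smaller of the two bounds.

Now (6.3) applies with $\beta_\varepsilon=\Lambda\varepsilon$, $\gamma=d/2$ and $\varepsilon_0\asymp(\Lambda/m)^{2/d}$. The second term in its sum is at most a constant times the first, so we obtain
$$Cm\varepsilon_0+C\sqrt{m\Lambda}\sum_{\varepsilon_0\le\varepsilon\le1}\varepsilon^{1-d/4}\le Cm\,\omega(m/\Lambda).$$

*Step 3 (The unrestricted direction).* For general $\psi$, let $J$ be the interior of the projection of $\{\psi>0\}$ onto the first axis. On $J\times[0,1]^{d-1}$ we have $-d\Lambda\le\psi\le1$. Choose $j_0$ with $\Lambda\le2^{-j_0}m<2\Lambda$.

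Consider the maximal dyadic intervals $I$ with $3I\subset J$ and $|I|\ge2^{-j_0}$. Each lies within $4|I|$ of an endpoint of $J$, so there are at most $C$ of each length. The rest of $J$ is covered by at most $C$ dyadic intervals of length $2^{-j_0}$.

On the slab $I\times[0,1]^{d-1}$, concavity gives $|\partial_1\psi|\le C\Lambda/|I|$. Thus $\psi$ is $C\Lambda$-Lipschitz in every coordinate once the slab is stretched to the unit cube. For any dyadic $I$ with $|I|\ge2^{-j_0}$, let $W_I$ be the supremum of $|W|$ over this fully Lipschitz class on its slab. Step 2, (6.2) and the inequality $m\,\omega(m/\Lambda)\ge\sqrt{m\Lambda}$ give
$$\|W_I\|_4\le C|I|^{1/2}m\,\omega(m/\Lambda).$$
There are $2^j$ intervals of length $2^{-j}$, so
$$\mathbb E\max_{|I|=2^{-j}}W_I\le C2^{-j/4}m\,\omega(m/\Lambda).$$
These bounds are summable in $j$.

On a slab of width $2^{-j_0}$, the sum of the $|\xi_i|$ has $L^4$ norm at most $C\Lambda$. The maximum over these slabs therefore has mean at most $C\Lambda(m/\Lambda)^{1/4}\le C\sqrt{m\Lambda}$. This accounts for the rest of $J$. □

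### 6.2. The upper bound

**LEMMA 6.2.** *Let $\phi\in\mathcal N$, let $l\le g$ be affine, and put $w=(l-\phi)^+$. Then*
$$\sum_iw(Z_i)^2\le1+2|W(w)|.$$

*Proof.* We have $\phi+w=\phi\vee l\in\Psi_l(\phi)$ and $(Tf-\phi)w\ge w^2$. Hence
$$1\ge F(\phi)-F(\phi+w)\ge2W(w)+\sum_iw(Z_i)^2.\qquad\square$$

We first apply this where $\phi$ is bounded.

**LEMMA 6.3.** *Let $H\ge1$ and let $E$ be an ellipsoid with $4E\subset\Omega$. Define, with $\sup\emptyset=0$,*
$$S_H(E)=\sup\Big\{\frac1{|E|}\int_E(g-\phi)^+dz:\ \phi\in\mathcal N,\ |\phi|\le H\text{ on }3E\Big\}.$$
*Then $\mathbb ES_H(E)\le C_H\,r(m_E)$.*

*Proof.* The setting is affine invariant, so let $E$ be the unit ball. Put $N=n/|\Omega|\asymp m_E$ and $h=r(N)^{1/2}$. Since $S_H(E)\le H+1$, we may assume $h\le1/3$. For dyadic $s\le1$ and $\rho=sh$, the definitions give
$$\omega(N\rho^d)\le Cs^{-2}h^2,\qquad(N\rho^{d-1})^{-\tau}\le s^{-2}h^2.\tag{6.4}$$
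Indeed, $\omega(Nh^d)\le Ch^2$ and $Nh^{d-1}\ge h^{-(\bar d+1)}$.

*Step 1 (One noise bound for all shapes).* Fix $z\in E$ and $s$. There is a deterministic family $\mathcal Q(z,\rho)$ of rectangular boxes, with sides $a_1\ge\dots\ge a_d\ge\rho$, which has two properties.

- For each $k\ge1$, at most $Ck^C$ members have $a_1\le k\rho$.
- Every bounded convex set which contains $z$ and some ball of diameter $\rho$ lies in a member $Q$ and contains a translate of $c_0Q$, where $c_0=c_0(d)>0$.

To construct it, enclose the convex set in the box given by John's theorem. Enlarge each side by a factor between 2 and 4, to a dyadic multiple of $\rho$. Round the center to a grid of mesh $c\rho$ through $z$, and round the axes to a net of the orthogonal group of mesh $c\rho/a_1$.

Call $Q$ *short* if $a_1\le1/(3\sqrt d)$. For a short box put $\mathcal V_Q=\mathcal V(Q,C_2|Q|/\rho^d)$, with the first coordinate along the longest side. The constant $C_2=C_2(d)\ge1$ is fixed in Step 3. For the other boxes put $\mathcal V_Q=\mathcal U(Q)$, and note that $m_Q\ge cN\rho^{d-1}$. In both cases, Lemma 6.1 and (6.4) yield
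$$\mathbb EW(\mathcal V_Q)\le Cm_Qs^{-2}h^2.\tag{6.5}$$

Divide $Q$ into $L^d$ congruent cells, where $L=\lceil4/c_0\rceil$. Call $Q$ *sparse* if some cell contained in $\Omega$ holds fewer than $m_Q/(2\kappa L^d)$ sample points. By Chernoff's bound, this has probability at most $Ce^{-cm_Q}$. If $N\rho^d\ge1$, define
$$U_Q=\frac{W(\mathcal V_Q)}{m_Q}+m_Q^{-1/2}+1_{\{Q\text{ sparse}\}},\qquad U(z,s)=\sup_{Q\in\mathcal Q(z,\rho)}U_Q.$$
By (6.2) and (6.5), $U_Q\le Cs^{-2}h^2+U_Q'$ with $U_Q'\ge0$ and
$$\|U_Q'\|_p\le C_pm_Q^{-1/2}\le C_p(\rho/a_1)^{1/2}s^{-2}h^2.$$
The last inequality uses $m_Q\ge N\rho^da_1/\rho$ and (6.4). Choose $p=p(d)\ge4$ so large that $\sum_Q(\rho/a_1)^{p/2}\le C$. Summing $p$-th moments gives
$$\|U(z,s)\|_4\le Cs^{-2}h^2.$$
If $N\rho^d<1$, put $U(z,s)=1$. The same bound holds by (6.4). Consequently
$$X(z)=h^{-2}\sum_{s}s^3U(z,s)\quad\text{satisfies}\quad\|X(z)\|_4\le C.\tag{6.6}$$
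This variable does not depend on $\phi$.

*Step 2 (Curvature).* Let $\phi$ be as in the definition of $S_H(E)$. Its distributional Laplacian $\nu$ is a non-negative measure, and testing against a smooth cutoff gives $\nu(2E)\le CH$. For $z\in E$ put
$$A(z)=1+\sup_{0<a\le1}a^{-d}\nu(\mathbb B(z,a)).$$
The Hardy–Littlewood maximal inequality gives $|\{z\in E:A(z)>1+\lambda\}|\le CH/\lambda$. Hence
$$\int_EA^{4/5}dz\le C_H.\tag{6.7}$$
For $a\le1/3$ we claim that
$$\text{any two subgradients of }\phi\text{ at points of }\mathbb B(z,a)\text{ differ by at most }C_1A(z)a,\tag{6.8}$$
where $C_1=C_1(d)$. Subtract a supporting affine function at $z$ to obtain $\tilde\phi\ge0$ with $\tilde\phi(z)=0$. Convexity and integration by parts give
$$\int_{\mathbb B(z,3a)}\tilde\phi\le\int_{\mathbb B(z,3a)}\nabla\tilde\phi(x)\cdot(x-z)\,dx=\frac12\int(9a^2-|x-z|^2)^+d\nu\le CA(z)a^{d+2}.$$
By Jensen's inequality on balls of radius $a$, we get $\tilde\phi\le CA(z)a^2$ on $\mathbb B(z,2a)$. The subgradients of $\tilde\phi$ on $\mathbb B(z,a)$ are therefore bounded by $CA(z)a$, which proves (6.8).

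*Step 3 (The cut).* Let $z\in E$ satisfy $A=A(z)<\infty$ and $t=g(z)-\phi(z)>0$. Let $l$ support $g$ at $z$, and put
$$\psi=l-\phi,\qquad M=\sup_\Omega\psi\in[t,\infty),\qquad K=\{x\in\Omega:\psi(x)>0\}.$$
Take the largest dyadic $s\le1$ for which $\rho=sh$ satisfies $C_1A\rho^2\le t$. If $q$ is a supergradient of $\psi$ at $z$, then (6.8) gives
$$\psi(x)>t+q\cdot(x-z)-C_1A\rho^2\ge q\cdot(x-z)\qquad(|x-z|<\rho).$$
So $K$ contains a half-ball of radius $\rho$, and hence a ball of diameter $\rho$. Choose $Q\in\mathcal Q(z,\rho)$ for $K$ as in Step 1.

We check that $v=\psi^+/M$, extended by zero outside $\Omega$, belongs to $\mathcal V_Q$. This is clear if $Q$ is not short. If $Q$ is short, then $Q\subset\mathbb B(z,\sqrt d\,a_1)\subset\Omega$. On a translate of $c_0Q$ we have $0<\psi\le M$, so at its center the slope of $\psi$ along the $j$-th side is at most $CM/a_j$ in absolute value. By (6.8), the Lipschitz constant of $\psi/M$ in the $j$-th normalized coordinate of $Q$ is at most
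$$C+\frac{CAa_1a_j}M\le\frac{Ca_1a_j}{\rho^2}\le\frac{C_2|Q|}{\rho^d}\qquad(j\ge2).$$
This fixes $C_2$ and shows that $v\in\mathcal V_Q$.

Pick $x^*$ with $\psi(x^*)\ge M/2$. By concavity, $\psi\ge M/4$ on $(x^*+K)/2$, and this subset of $\Omega$ contains a cell of $Q$. If $N\rho^d\ge1$ and $Q$ is not sparse, Lemma 6.2 gives
$$cM^2m_Q\le1+2M\,W(\mathcal V_Q),$$
so that $t\le M\le CU(z,s)$. In the remaining cases $U(z,s)\ge1$ and $t\le H+1$. Thus we always have
$$t\le C_HU(z,s)\le C_HX(z)s^{-3}h^2.$$
By the choice of $s$, either $s=1$ or $s^2>t/(4C_1Ah^2)$. In the second case $(t/h^2)^{5/2}\le C_HX(z)A^{3/2}$. Both cases lead to
$$(g-\phi)^+(z)\le C_Hh^2(1+X(z))A(z)^{3/5}\quad\text{for almost all }z\in E.$$
Hölder's inequality and (6.7) now give
$$S_H(E)\le C_Hh^2\Big(\int_E(1+X)^4dz\Big)^{1/4}.$$
Take expectations and use (6.6). □

It remains to remove the bound on $\phi$ and to reach the boundary of $\Omega$.

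*Proof of Theorem 3.1.* Normalize $|\Omega|=1$. Let $\phi\in\mathcal N$ and $u=g-\phi$.

*Step 1 (Preliminary bounds).* Comparing $\phi$ with $0$, and with its translates by constants, gives
$$\|\phi\|_{L^2(\mu_n)}\le S:=1+2\Big(\frac1n\sum_iY_i^2\Big)^{1/2},$$
$$|\mu_nu|\le\zeta_n:=n^{-1/2}+|W(1)|/n+\mu_n(Tf-g).$$
Here $\mathbb E\zeta_n\le Cn^{-1/2}+\Delta$.

Suppose that $k$ has convex sublevel sets and takes values in an interval of length $b$. Integration over levels gives $|\mu_nk-\mu k|\le b\delta_n$. Since $|[\phi]_1-g|=2([\phi]_1\vee g)-[\phi]_1-g$, it follows that
$$\mu|[\phi]_1-g|\le\mu_n|u|+8\delta_n.\tag{6.9}$$
As $n^{-\tau}\le r(n)$, it suffices to prove $\mathbb E\sup_{\mathcal N}\mu_n|u|\le C(r(n)+\Delta)$.

Let $\mathcal G=\{S\le5,\ \delta_n\le c_1\}$, with a small constant $c_1$. We have $\mathbb EY^2\le e<4$, so Chebyshev's inequality gives $\mathbb P(S>5)\le C/n$. Also $\mathbb P(\delta_n>c_1)\le Cn^{-\tau}$. Since $\mu_n|u|\le S+1$, the complement of $\mathcal G$ contributes at most
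$$6\,\mathbb P(\mathcal G^c)+\mathbb E(S1_{\{S>5\}})\le Cn^{-\tau}.$$
From now on we work on $\mathcal G$.

We have $\mu(|\phi|>\lambda)\le25/\lambda^2+2c_1$. Fix $c_1$ and $\lambda\ge1$ so that this forces $|\{|\phi|>\lambda\}|<2^{-d-1}$. Then $\phi\ge-3\lambda$ on $\Omega$. Indeed, if $\phi(z)<-3\lambda$, then $\phi<-\lambda$ on $(z+\{\phi\le\lambda\})/2$, a set of volume at least $2^{-d-1}$.

It follows that $u^+\le C$. Moreover, $u^+=(g\vee\phi)\wedge1-\phi\wedge1$ is a difference of bounded functions with convex sublevel sets. Therefore
$$\mu_n|u|=2\mu_nu^+-\mu_nu\le2\kappa\int_\Omega u^+dz+C\delta_n+\zeta_n.\tag{6.10}$$

*Step 2 (Localization).* For $x\in\Omega$, let $D_x=(\Omega-x)\cap(x-\Omega)$, so that $x+D_x$ is the Macbeath region of $x$. We use the known estimate
$$|\{x\in\Omega:|D_x|\le\varepsilon\}|\le C_d\,\varepsilon^{2/(d+1)},\tag{6.11}$$
which holds for every convex body of volume one (see [3] and the survey [2]).

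If $z-x\in\frac12D_x$, then $\frac12D_x\subset D_z\subset\frac32D_x$. The first inclusion holds because $z+\frac12D_x\subset x+D_x$. The second holds because $x=\frac23z+\frac13(3x-2z)$ and $3x-2z\in\Omega$. Hence, for $0<\theta\le1/2$, the set $\{x:z-x\in\theta D_x\}$ lies between $z+\frac\theta2D_z$ and $z+D_z$, and
$$c_\theta\le\int_\Omega\frac{1_{\{z-x\in\theta D_x\}}}{|D_x|}\,dx\le C\qquad(z\in\Omega).\tag{6.12}$$
John's theorem provides ellipsoids $E_x$, centered at $x$, with $\frac1{8\sqrt d}D_x\subset E_x-x\subset\frac18D_x$. By Fubini's theorem and the lower bound in (6.12),
$$\int_\Omega u^+dz\le C\int_\Omega\Big(\frac1{|E_x|}\int_{E_x}u^+dz\Big)dx.\tag{6.13}$$

*Step 3 (Absorption).* Let $H\ge3\lambda$, and call $x$ *high* if $\phi>H$ somewhere in $3E_x$. By convexity, $\phi>H$ then holds on half of a translate of $E_x$ inside $4E_x\subset x+\frac12D_x$. By the upper bound in (6.12), the high points have volume at most
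$$C|\{\phi>H\}|\le C\Big(\frac{\mu_n|u|}{H-1}+\delta_n\Big).$$
At high points we use $u^+\le C$ in (6.13). At all other points $|\phi|\le H$ on $3E_x$. With (6.10), this gives
$$\mu_n|u|\le C\int_\Omega S_H(E_x)\,dx+\frac{C_3}{H-1}\,\mu_n|u|+C\delta_n+\zeta_n,$$
where $C_3$ does not depend on $H$. Fix $H\ge\max(3\lambda,1+2C_3)$ and move the second term to the left. The remaining right-hand side does not depend on $\phi$. Finally, Lemma 6.3 gives
$$\mathbb E\int_\Omega S_H(E_x)\,dx\le C\,r(n)\int_\Omega|D_x|^{-2/(d+\bar d)}dx\le C\,r(n),$$
by (6.11) and $2/(d+\bar d)<2/(d+1)$. This proves (3.3), and (3.4) follows from $\hat\phi\in\mathcal N$. □

### 6.3. The lower bound

For $d\le4$ we use the standard minimax construction. For $d\ge5$, the choice of a piecewise affine regression function with about $\sqrt n$ pieces is due to [12], and the insertion of a curved patch appears in [20]. Their $L^2$ lower bounds do not imply one in $L^1$, so we show that the error occurs on a fixed fraction of the pieces.

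*Proof of Theorem 3.2.* The functions $g$ below are bounded by a constant depending only on $d$. Choose $B\ge1+\sup|g|$ so that (3.2) holds. By the rescaled form of (6.9), and because $n^{-\tau}=o(n^{-2/(d+\bar d)})$, it suffices to bound $\mathbb E\,\mu|[\hat\phi]_B-g|$ from below.

Given disjoint balls $\mathbb B(x_j,\rho)$, write $b_j(x)=(\rho^2-|x-x_j|^2)^+$. For any $\epsilon_j\in\{0,1\}$, the function
$$|x|^2+\sum_j\epsilon_jb_j(x)\tag{6.14}$$
is convex, because it is the maximum of $|x|^2$ and finitely many affine functions.

*The case $d\le4$.* Take $\rho=n^{-1/(d+4)}$ and at least $c\rho^{-d}$ balls in $\Omega$, and let $g$ range over the functions (6.14). Changing one $\epsilon_j$ moves $g$ by $c\rho^{d+2}$ in $L^1$. The corresponding sample laws have Kullback–Leibler divergence at most $Cn\rho^{d+4}=C$. Assouad's lemma [19, Theorem 2.12] gives a worst-case $L^1(\mu)$ risk of at least $c\rho^2$ for every estimator.

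*The case $d\ge5$.* Put $k=\lceil n^{1/(2d)}\rceil$, $m=n/k^d$ and $\eta=\theta m^{-2/d}$, where $\theta\le1$ will be a small constant. Define
$$g(z)=2k\eta\sum_{j=1}^d\sum_{i=1}^k\Big|z_j-\frac{i-1/2}k\Big|.$$
Then $|g|\le2dk^2\eta\le C$. Tile $\Omega$ by $k^d$ cubes, and identify one of them with $Q_0=[-1,1]^d$. On this cube $g=l_0+\eta G$, where $l_0$ is affine and $G(x)=|x|_1$. Write $\hat\phi=l_0+\eta\varphi$, and put $Q_1=\frac34Q_0$ and $V=m^{1-2/d}$.

We first note that, for a fixed polytope $\Pi\subset Q_0$,
$$\mathbb E\sup\{|W(v1_\Pi)|:\ v\text{ convex on }\Pi,\ |v|\le1\}\le C_\Pi V.\tag{6.15}$$
Indeed, by triangulation and compactness, $\Pi$ is a finite union of parallelepipeds contained in it. Overlaps are removed by multiplying the noise by fixed indicators, which preserves (6.1). In the spirit of [8], split each parallelepiped into products of intervals whose lengths $2^{-j_1},\dots,2^{-j_d}$ equal their distances from the nearer endpoint. On each product, $v$ is $C$-Lipschitz in normalized coordinates. Lemma 6.1(b), applied to $(1-v)/2$ and to $1$, bounds the contribution of this product by $C(m2^{-j_1-\dots-j_d})^{1-2/d}$. Summation gives (6.15).

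Now put $\rho=m^{-1/d}$, and place between $cm$ and $Cm$ disjoint balls of radius $\rho$ in $\{|x|_1<1/16\}$. Let $\epsilon_j=1$ exactly when $W(b_j)>0$, and define on $Q_0$
$$P=\tfrac14+\tfrac12|x|_1,\qquad v_0=\tfrac9{32}+\tfrac14|x|^2,\qquad\chi=P\vee\Big(v_0+\tfrac14\sum_j\epsilon_jb_j\Big).$$
The function $\chi$ is convex. For large $n$ it equals $P$ wherever $|x|_1\ge1/4$, because $|x|^2\le|x|_1$ on $Q_0$. Since $v_0\ge P$ on the balls,
$$W(\chi-P)=W((v_0-P)^+)+\tfrac14\Gamma,\qquad\Gamma=\sum_jW(b_j)^+ .$$
Each ball $\mathbb B(x_j,\rho/2)$ contains a sample point with probability at least $c$, so $\mathbb E\Gamma\ge cm\rho^2=cV$. Also $\|\Gamma\|_2\le\sum_j\|W(b_j)\|_2\le CV$. The Paley–Zygmund inequality gives $c_2=c_2(d)>0$ with
$$\mathbb P(\Gamma\ge c_2V)\ge2c_2.\tag{6.16}$$

Suppose that $|\varphi-G|\le\varepsilon<1/8$ on $Q_1$. Then $\varphi>\chi$ near the boundary of $Q_1$. So replacing $\varphi$ by $\varphi\vee\chi$ on $Q_1$ leaves the fit convex on $\Omega$. Also $\varphi<P$ wherever $\chi\ne P$. The change $w=\varphi\vee\chi-\varphi$ on $Q_1$ is therefore
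$$w=(\chi-P)+(G\vee P-G)+(\varphi\vee P-G\vee P)-(\varphi-G),\tag{6.17}$$
and $0\le w\le C$. Since $\hat\phi$ minimizes $F$, expanding the squares gives $W(w1_{Q_1})\le C\eta n_0$, where $n_0$ is the number of sample points in $Q_0$. Note that $\mathbb E(\eta n_0)=\theta V$.

The fixed functions $(v_0-P)^+$ and $G\vee P-G$ have $\mathbb E|W|\le C\sqrt m$. The coordinate hyperplanes and the surface $|x|_1=1/2$ divide $Q_1$ into fixed polytopes on which $G$ and $G\vee P$ are affine. On each of them, the last two brackets in (6.17) are convex and bounded by $\varepsilon$, so (6.15) applies. Altogether, there is a random variable $\Theta\ge0$ with
$$\mathbb E\Theta\le C(\varepsilon+\theta)V+C\sqrt m$$
such that $\sup_{Q_1}|\varphi-G|\le\varepsilon$ implies $\Gamma\le\Theta$.

As $d\ge5$, we have $\sqrt m=o(V)$. Fix $\varepsilon$ and $\theta$ so small that $\mathbb P(\Theta\ge c_2V)\le c_2$ for large $n$. By (6.16), $\sup_{Q_1}|\varphi-G|>\varepsilon$ then holds with probability at least $c_2$. On this event
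$$\int_{Q_0}\min(|\varphi-G|,1)\,dx\ge c_\varepsilon>0.$$
Otherwise a sequence of such convex functions would converge to $G$ almost everywhere, and hence uniformly on $Q_1$ by [15, Theorem 10.8].

Finally, $|[\hat\phi]_B-g|\ge\eta\min(|\varphi-G|,1)$. Summing over the cubes gives
$$\mathbb E\,\mu|[\hat\phi]_B-g|\ge c\eta\ge c\,n^{-1/d}.\qquad\square$$

## REFERENCES

[1] R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability*, 13:1000–1034, 2008.

[2] I. Bárány. Random points and lattice points in convex bodies. *Bulletin of the American Mathematical Society*, 45:339–365, 2008.

[3] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

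[5] R. Carmona and J. Hinz. Least squares Monte Carlo approach to convex control problems. Preprint.

[6] L. Dümbgen, S. Freitag, and G. Jongbloed. Consistency of concave regression with an application to current-status data. *Mathematical Methods of Statistics*, 13:69–81, 2004.

[7] J. Elton and T. P. Hill. Fusions of a probability distribution. *Annals of Probability*, 20:421–454, 1992.

[8] A. Guntuboyina and B. Sen. Covering numbers for convex functions. *IEEE Transactions on Information Theory*, 59:1957–1965, 2013.

[9] Q. Han and J. A. Wellner. Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844, 2016.

[10] J. Hinz. A least squares Monte Carlo method for problems of optimal stochastic control with convex value functions. Preprint, National University of Singapore.

[11] J. Hinz and N. Yap. Algorithms for optimal control of stochastic switching systems. *Theory of Probability and Its Applications*, 60:580–603, 2016.

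[12] G. Kur, F. Gao, A. Guntuboyina, and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044, 2020.

[13] F. Longstaff and E. Schwartz. Valuing American options by simulation: a simple least-squares approach. *Review of Financial Studies*, 14:113–147, 2001.

[14] T. Popoviciu. Sur certaines inégalités qui caractérisent les fonctions convexes. *Analele Ştiinţifice ale Universităţii "Al. I. Cuza" din Iaşi*, 11B:155–164, 1965.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] E. Seijo and B. Sen. Nonparametric least squares estimation of a multivariate convex regression function. *Annals of Statistics*, 39:1633–1657, 2011.

[17] W. Stute. Convergence rates for the isotrope discrepancy. *Annals of Probability*, 5:707–723, 1977.

[18] J. N. Tsitsiklis and B. Van Roy. Regression methods for pricing complex American-style options. *IEEE Transactions on Neural Networks*, 12:694–703, 2001.

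[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] X. Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.
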